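# VANDERMONDE AND REAL FOURIER LINEAR PROGRAMS ARE STRONGLY POLYNOMIAL IN THE REAL NUMBER MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear program recovers sparse non-negative vectors from Vandermonde or real Fourier observations however close the nodes are. We show that the arithmetic cost of solving such programs is also bounded independently of the nodes.

The problem is the following: $A$ is an $n\times m$ Vandermonde matrix, $n\le m$, with arbitrary given real nodes and arbitrarily scaled columns, and a linear cost is to be minimized subject to $Ax=b$ and to bounds on $x$. We prove that this can be done exactly with a number of arithmetic operations and comparisons that is polynomial in $m$ alone. The same holds for real Fourier matrices and for weighted minimax polynomial approximation on $m$ points.

The algorithm is the interior point method of Allamigeon, Dadush, Loho, Natura and Végh. Our contribution is a polynomial bound on the straight-line complexity that governs its number of iterations. We count operations on real numbers and do not bound bit lengths.

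## 1. INTRODUCTION

Let $A$ have $m$ distinct columns of the form
$$v(\alpha)=[1\ \ \alpha\ \ \dots\ \ \alpha^{n-1}]^T \tag{1}$$
or of the form
$$s(\omega)=[1\ \ \cos\omega\ \ \dots\ \ \cos(n-1)\omega]^T. \tag{2}$$
Fuchs [1] proved that any $x_o\ge0$ with at most $\lfloor (n-1)/2\rfloor$ nonzero entries is the unique solution of
$$\min_x\ \mathbf 1^Tx\quad\text{subject to}\quad Ax=b,\ x\ge0 \tag{LP+}$$
when $b=Ax_o$. Neither the positions of the nodes nor the normalization of the columns matters, and he saw in this a route to high-resolution methods. He also noted that the optimum reacts unpredictably to a perturbation of $b$.

This leaves open whether high resolution is paid for in computation. For rational data the program is solvable in time polynomial in the bit length (see [2] for this use of Vandermonde matrices), but that bound grows without limit as nodes approach each other. One would like a *strongly polynomial* bound, by which we mean a number of operations $+,-,\times,/$ and comparisons that is polynomial in the dimensions alone. For general linear programs this is Smale's ninth problem [3], of which we know no solution.

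The earlier results known to us are of four kinds.

- The algorithms of [4, 5, 6] have a cost independent of $b$ and of the objective. It depends on the logarithm of a condition number of $A$, which in [6] is invariant under column scaling. They settle the case of a regular grid, but these condition numbers are unbounded for arbitrary nodes.
- The randomized algorithms of [7, 8] need no condition number, but their bounds are subexponential.
- Exchange algorithms exploit the alternation of signs, in minimax approximation [9] and in discrete moment problems with special costs [10]. We know of no polynomial bound for them with arbitrary nodes and costs.
- The interior point method of [11] is strongly polynomial on any class of programs of polynomial *straight-line complexity*, given a starting point. This complexity can be exponential [12]. Dadush, Koh, Natura, Olver and Végh [13] bounded it for matrices with at most two nonzero entries per column or per row. Theirs is the work closest to ours.

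Here we treat dense matrices. Call $A$ a *weighted Vandermonde matrix* if its columns are
$$a_j=\gamma_j\,v(\alpha_j),\qquad \gamma_j\ne0,$$
with real $\alpha_j$ and $\gamma_j$. Nodes may be repeated and the $\gamma_j$ may have either sign. We consider
$$\min_x\ c^Tx\quad\text{subject to}\quad Ax=b,\ \ 0\le x\le u, \tag{P}$$
where $u_j\in(0,\infty]$.

**Theorem 1:** *Let $1\le n\le m$. Given $\alpha,\gamma,b,c,u$, a deterministic algorithm decides whether (P) is infeasible or unbounded, and otherwise returns optimal primal and dual solutions. It uses $m^{O(1)}$ arithmetic operations and comparisons, with an absolute exponent.*

This covers (LP+) for any $b$ and any normalization. Applied to $[A,-A]$, it also covers the minimization of $\|x\|_1$ without sign constraints.

**Theorem 2:** *Let $1\le n\le m$. Given distinct real $\alpha_j$, real $f_j$ and weights $w_j>0$, a polynomial attaining*
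$$\min_{\deg p<n}\ \max_{1\le j\le m}\ \frac{|f_j-p(\alpha_j)|}{w_j} \tag{3}$$
*can be computed deterministically with $m^{O(1)}$ arithmetic operations and comparisons.*

Section 2 states the result of [11] that we use. Section 3 proves the two theorems, and Section 4 transfers them to the columns (2). Section 5 shows that parametric simplex paths can be exponentially long in these same programs.

## 2. A SUFFICIENT CONDITION FOR STRONG POLYNOMIALITY

Consider a program in standard form with $N$ variables and a matrix $B$ of full row rank,
$$\min_x\ c^Tx\quad\text{subject to}\quad Bx=b,\ x\ge0.$$
Its dual slack is $s=c-B^Ty\ge0$. Assume that both programs are strictly feasible, and let $(x^*,s^*)$ be an optimal pair. Every feasible $x$ satisfies $c^Tx-c^Tx^*=s^{*T}x$. For $g\ge0$ define
$$X_i(g)=\max\{x_i:\ Bx=b,\ x\ge0,\ s^{*T}x\le g\}. \tag{4}$$

For a function $F\ge0$ on $[0,\infty)$ and $0<\eta\le1$, the straight-line complexity $\mathrm{SLC}_\eta(F)$ is the least number of pieces of a continuous piecewise linear function $\Phi$ with $\eta F\le\Phi\le F$.

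**Lemma 1** (Allamigeon, Dadush, Loho, Natura and Végh [11]): *Suppose that a strictly feasible pair $(x,s)$ is given with*
$$\big\|(x_is_i/\mu-1)_{i\le N}\big\|_2\le 1/6,\qquad \mu=x^Ts/N. \tag{5}$$
*A deterministic interior point method then finds optimal primal and dual solutions. For every $\eta\in(0,1]$ its number of iterations is*
$$O\Big(\sqrt N\,\log(2N/\eta)\sum_{i=1}^N\mathrm{SLC}_\eta(X_i)\Big),$$
*and each iteration takes $N^{O(1)}$ arithmetic operations and comparisons.*

Only $\log(1/\eta)$ appears, so we may approximate $X_i$ within an exponentially large factor.

A *circuit* of $A$ is a nonzero vector of $\ker A$ with minimal support. We use the standard fact that every $h\in\ker A$ is a sum of at most $m$ circuits whose nonzero entries have the same signs as the corresponding entries of $h$. Such a sum is called *conformal*.

As in [13], we bound the straight-line complexity by finding a few circuits that dominate all the others. The way in which we find them is specific to Vandermonde matrices.

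## 3. THE VANDERMONDE MATRIX CASE

A circuit on $n+1$ distinct nodes alternates in sign, and its entries are reciprocals of products of node distances, apart from the factors $\gamma_j$. Within the precision that we can afford, these distances are described by a tree. We first solve the resulting counting problem.

### 3.1. Alternating selections in a tree

Consider a finite rooted tree in which every internal vertex $V$ has a left child, a right child and an integer length $\ell_V\ge1$. Each leaf carries one or more *items*. Item $j$ has a sign $\pm1$ and a threshold $\pi_j\in(\mathbb Z\cup\{-\infty\})^2$. We identify a vertex with the set of items below it.

Points of the plane are compared componentwise. In Sections 3.1 and 3.2, $\mathbf 1=(1,1)$ and $e=(1,0)$.

An *interval* is a set of integers $I=(k,k']=\{k+1,\dots,k'\}$, which is empty if $k'\le k$. Its *type* consists of its length $|I|$ and the parity of $k$.

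We say that $V$ *fills* $I$ at $P\in\mathbb Z^2$ if there is a set $C\subset V$ of $|I|$ items with the following properties. The items lie at distinct leaves, their signs from left to right are $(-1)^{k+1},\dots,(-1)^{k'}$, and
$$P\ \ge\ \pi_j+\lambda_j\mathbf 1\quad(j\in C),\qquad \lambda_j=\sum_U\ell_U\,(|C\cap U|-1). \tag{6}$$
The sum is over the internal vertices $U$ with $j\in U\subset V$. The empty interval is always filled. Filling depends only on the type of $I$, and it persists when $P$ increases.

We need three consequences of the definition.

**(a)** If $V$ fills $I$ at $P$, then it fills every shorter interval, of either parity, at $P-\mathbf 1$.

To see this, delete items from the two ends of $C$. If any item remains, then $V$ is internal and each remaining $\lambda_j$ has decreased by at least $\ell_V\ge1$.

**(b)** Say that *the children of $V$ fill $I$ at $Q$* if $I$ splits into an initial part filled at $Q$ by the left child and a final part filled at $Q$ by the right child. An internal vertex $V$ fills a nonempty $I$ at $P$ if and only if its children fill $I$ at
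$$Q=P-\ell_V(|I|-1)\mathbf 1. \tag{7}$$

If the children fill $I$ at $Q$, then by (a) they fill every shorter interval at $Q$. They also fill some interval of length at least $|I|-2$ at $Q-\mathbf 1$. For this, remove the first element of the initial part and the last element of the final part, when these exist.

**(c)** Let $T(k)$ be the largest $y\ge k$ such that the left child fills $(k,y]$ at $Q$. By (a), the children fill $(k,k']$ at $Q$ if and only if the right child fills the *remainder* $(T(k),k']$ at $Q$. The map $T$ is nondecreasing, and $T(k+2)=T(k)+2$.

Symmetrically, the right child leaves a remainder $(k,T'(k')]$ to the left child, and $T'$ has the same two properties.

The *state* $S_V(P)$ is the set of types filled by $V$ at $P$. The maps $T$ and $T'$ are determined by the states of the corresponding children. A sequence of points is *descending* if its first coordinates are nondecreasing and its second coordinates are nonincreasing. Let $W(V)$ be the supremum, over finite descending sequences, of the number of times that $S_V$ changes between consecutive points.

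**Lemma 2:** *For all lengths, signs and thresholds, $W(V)\le7|V|^7$.*

*Proof:* A descending sequence enters each quadrant $\{P\ge\pi_j\}$ at most once and leaves it at most once. Hence $W(V)\le2|V|$ for a leaf.

Let $V$ be internal. Following the heavy path idea of [14], let $V=V_0,V_1,\dots,V_r$ be a path to a leaf that always goes to a child with the most items. For $t<r$ let $U_t$ be the other child of $V_t$, and put $U_r=V_r$. We will prove that
$$W(V)\le16+48\sum_{t=0}^rW(U_t). \tag{8}$$
The point of (8) is that a constant factor is lost only once along the whole path.

Refine a descending sequence into unit steps to the right or downward. This cannot reduce the number of changes. It suffices to bound the number $M$ of horizontal steps with a change by half of the right side of (8). The vertical steps are handled by exchanging the two coordinates and reversing the sequence.

A *jump* of a vertex is a pair $(P,I)$ such that the vertex fills $I$ at $P$ but not at $P-e$. The horizontal changes give $M$ jumps of $V$. Their points form a descending sequence with strictly increasing first coordinates.

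*Step 1: moving a jump down the path.* Let $(P,I)$ be a jump of $V_t$. Define $Q$ by (7) if $t<r$, and put $Q=P$ if $t=r$. The *record* of the jump at level $t$ is the pair
$$\big(S_{U_t}(Q),\ S_{U_t}(Q-e)\big).$$
If these two states differ, the jump *stops* at level $t$. This always happens when $t=r$. Otherwise $U_t$ leaves the same remainder $I'$ at $Q$ and at $Q-e$. By (b) and (c), $(Q,I')$ is then a jump of $V_{t+1}$, and we continue with it.

*Step 2: the order is preserved.* We claim that the jumps reaching level $t$, taken in their original order, have descending points $P$ and descending points $Q$. By induction it suffices to deduce the second assertion from the first, for $t<r$.

Let $(P,I)$ precede $(P',I')$, with shifted points $Q$ and $Q'$. Subscripts $1,2$ denote coordinates.

- If $|I'|=|I|$, the two shifts are equal and there is nothing to prove.
- If $|I'|>|I|$, then (7) gives $Q'_2<Q_2$. If also $Q'_1<Q_1$, then $Q'\le Q-e$. The children fill $I'$ at $Q'$, so they fill the shorter $I$ at $Q-e$. This contradicts the definition of a jump. Thus $Q'_1\ge Q_1$.
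- If $|I'|<|I|$, then (7) gives $Q'_1>Q_1$. If also $Q'_2\ge Q_2$, then $Q\le Q'-e$. The children then fill $I'$ at $Q'-e$, again a contradiction. Thus $Q'_2<Q_2$.

*Step 3: there are few breaks.* Two consecutive jumps of the original sequence form a *break* if, at some level $t$ reached by both, one of the following holds:

1. their records differ;
2. both stop, and their points $Q$ have different first coordinates.

By Step 2, both the points $Q$ and the points $Q-e$ at level $t$ form descending sequences. There are therefore at most $2W(U_t)$ breaks of the first kind at that level.

For each break of the second kind at level $t$, take the point $Q$ of its later jump. These points have strictly increasing first coordinates. Listing $Q-e,Q$ for each of them gives a descending sequence with a change of $S_{U_t}$ in every pair. There are therefore at most $W(U_t)$ such breaks.

In total there are at most $3\sum_tW(U_t)$ breaks.

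*Step 4: a run without a break has at most eight jumps.* All jumps in such a run have the same records and stop at the same level $t$. At that level their points $Q$ have the same first coordinate.

We first show that the lengths of their intervals at level $t$ lie among three consecutive integers. If $t=r$, all these lengths are 1. Let $t<r$, let $(P,I)$ be the first jump of the run at level $t$, and let $(P',I')$ be a later one.

Since $P'_1\ge P_1$, $Q'_1=Q_1$ and $\ell_{V_t}>0$, equation (7) gives $|I'|\ge|I|$. Also $Q'\le Q$. By (b), the children fill an interval of length at least $|I'|-2$ at $Q'-\mathbf 1\le Q-e$. They do not fill $I$ at $Q-e$, so $|I'|-2\le|I|$.

Now write the original interval of a jump in the run as $(k,k']$, normalized so that $k\in\{0,1\}$. Because the records agree, its interval at level $t$ is $(L(k),R(k')]$, where $L$ and $R$ are the same for the whole run. They are compositions of maps from (c), so $R$ is nondecreasing and $R(k'+4)=R(k')+4$.

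For each $k$, at most four values of $k'$ can therefore put $R(k')-L(k)$ among three given consecutive integers. At most eight original types occur in the run.

Two jumps of the run with the same original type undergo the same shifts at all levels. Their final first coordinates agree, so their original first coordinates agree too. This is impossible for distinct jumps, which completes Step 4.

Steps 3 and 4 give $M\le8\big(1+3\sum_tW(U_t)\big)$, and (8) follows.

Finally put $z=|V|\ge2$. For $t<r$ we have $|U_t|\le z/2$, and these sizes sum to at most $z$. By induction on $z$,
$$W(V)\le16+96z+48\cdot7\,z\,(z/2)^6=16+96z+\tfrac{21}4z^7\le7z^7.\qquad\square$$

### 3.2. The straight-line complexity

**Lemma 3:** *Let $A$ be an $n\times m$ weighted Vandermonde matrix, $u\in(0,\infty]^m$ and $q\ge0$. Fix $i$, and suppose that*
$$F(g)=\max\{h_i:\ Ah=0,\ 0\le h\le u,\ q^Th\le g\}$$
*is finite for all $g\ge0$. Then $\mathrm{SLC}_\eta(F)=O(m^7)$ for $\eta=m^{-2}4^{-mn}$.*

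*Proof:* Consider the non-negative circuits $h$ with $h_i=1$. If there are none, then $F=0$. Otherwise, for each of them let $G_h(g)$ be the largest $t$ such that $th_j\le u_j$ and $tq_jh_j\le g$ for all $j$. Put $G=\max_hG_h$. Then
$$G/m\le F\le mG. \tag{9}$$
The first inequality holds because $G_h(g)h/m$ is feasible. For the second, decompose an optimal vector conformally and keep a circuit with the largest $i$-th entry.

Any $n$ columns with distinct nodes are independent. So a circuit is supported either on two columns with the same node or on $n+1$ columns with distinct nodes. At most $m$ of our circuits are of the first kind, and we retain all of these. We next select a few circuits of the second kind, assuming that there are some.

*The entries of a circuit.* For $\alpha_j\ne\alpha_i$ put
$$\beta_j=\frac1{\alpha_j-\alpha_i},\qquad \theta_j=-\frac{\gamma_i}{\gamma_j}\,\beta_j^{\,n-1}.$$
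Let the support be $C\cup\{i\}$ with $|C|=n$. Lagrange interpolation gives, for $j\in C$,
$$h_j=-\frac{\gamma_i}{\gamma_j}\prod_{l\in C\setminus j}\frac{\alpha_i-\alpha_l}{\alpha_j-\alpha_l}=\frac{\theta_j}{\prod_{l\in C\setminus j}(\beta_j-\beta_l)}. \tag{10}$$
Thus $h\ge0$ exactly when the signs of the $\theta_j$, in increasing order of $\beta_j$, are $(-1)^{-n+1},\dots,(-1)^0$. Call such a set $C$ *admissible*.

*The tree.* The items are the columns with $\alpha_j\ne\alpha_i$, and item $j$ has the sign of $\theta_j$. Split the set of distinct values $\beta_j$ at a largest gap, and repeat in each part until single values remain. For an internal vertex $V$ let $d(V)$ be the diameter of its set of values, and put
$$\rho(V)=\lfloor-\log_2d(V)\rfloor+\operatorname{depth}(V).$$
Give the root length 1, and give every other internal vertex the length $\rho(V)-\rho(\text{parent of }V)\ge1$.

If $V_{jl}$ is the vertex that separates $\beta_j$ from $\beta_l$, then $d(V_{jl})/m\le|\beta_j-\beta_l|\le d(V_{jl})$. Depths are less than $m$, so $-\log_2|\beta_j-\beta_l|$ differs from $\rho(V_{jl})$ by at most $m$.

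Let $\lambda_j$ be as in (6), computed at the root. Exchanging the order of summation gives
$$\sum_{l\in C\setminus j}\rho(V_{jl})=\lambda_j+\lambda_0,$$
where $\lambda_0=(n-1)(\rho(\text{root})-1)$ does not depend on $C$ or $j$. (Take $\lambda_0=0$ if $n=1$.) By (10),
$$\big|\log_2h_j-\log_2|\theta_j|-\lambda_j-\lambda_0\big|\le m(n-1). \tag{11}$$

*Domination.* With $\log_20=-\infty$, define the thresholds
$$\pi_j=\big(\lceil\log_2(|\theta_j|/u_j)\rceil,\ \lceil\log_2(|\theta_j|q_j)\rceil\big).$$
For admissible $C$, let $\Pi(C)$ be the componentwise maximum of $\pi_j+\lambda_j\mathbf 1$ over $j\in C$. By (11), the coordinates of $\Pi(C)+\lambda_0\mathbf 1$ are within $mn$ of
$$\log_2\max_{j\in C}(h_j/u_j)\qquad\text{and}\qquad\log_2\max_{j\in C}(q_jh_j),$$
and infinite values occur simultaneously. Hence, for the circuits $h,h'$ of $C,C'$,
$$\Pi(C')\le\Pi(C)\quad\Longrightarrow\quad G_h\le4^{mn}G_{h'}. \tag{12}$$

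Retain one circuit for each minimal value of $\Pi$. When these values are sorted, their first coordinates strictly increase and their second coordinates strictly decrease. At most two of them have an infinite coordinate.

The root fills $(-n,0]$ at $P$ exactly when $P\ge\Pi(C)$ for some admissible $C$. So for each finite minimal value $P$, it fills this interval at $P$ but not at $P-e$. The pairs $P-e,P$ form a descending sequence. By Lemma 2 there are at most $7m^7+2$ minimal values.

Let $\Phi=\frac1m\max G_h$, the maximum being over the retained circuits. By (9) and (12), $\eta F\le\Phi\le F$. The pieces of $\Phi$ lie on $O(m^7)$ lines, each horizontal or through the origin. Since $\Phi(g)$ is nondecreasing and $\Phi(g)/g$ is nonincreasing, each of these lines carries at most one piece. $\square$

### 3.3. Solving the programs

**Lemma 4:** *Suppose that $A$ is a weighted Vandermonde matrix of rank $n$, that $u$ is finite and that $b=Au/2$. Then the method of Lemma 1 solves (P) in $O(nm^{9.5})$ iterations from an explicit starting point.*

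*Proof:* Introduce $\bar x=u-x$ to obtain the standard form. The dual slacks satisfy $s-\bar s=c-A^Ty$. Take
$$x=\bar x=u/2,\qquad y=0,\qquad s_j=\frac{2\mu}{u_j}+\frac{c_j}2,\qquad \bar s_j=\frac{2\mu}{u_j}-\frac{c_j}2,$$
with $\mu=1+100\sum_j|c_j|u_j$. The complementary products are $\mu\pm c_ju_j/4$, so (5) holds.

Fix an optimal primal-dual solution. The feasible points are the vectors $x^*+h^+-h^-$ with
$$A(h^+-h^-)=0,\qquad 0\le h^+\le\bar x^*,\qquad 0\le h^-\le x^*.$$
By complementarity, the gap of such a point is $s^{*T}h^++\bar s^{*T}h^-$. When maximizing $x_i$ we may take $h_i^-=0$.

Therefore $X_i=x_i^*+F$, where $F$ is either zero or a function of the kind in Lemma 3. Its matrix is obtained from $[A,-A]$ by deleting the column of $h_i^-$ and all columns with upper bound zero. Adding a non-negative constant does not increase $\mathrm{SLC}_\eta$. The variables $\bar x_i$ are treated symmetrically.

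Lemma 1 now gives $O(\sqrt m\cdot mn\cdot m\cdot m^7)$ iterations. $\square$

*Proof of Theorem 1:* We reduce to Lemma 4 by a penalty that preserves the form of the matrix. As in [5], its size is chosen from a condition number.

Find a solution $d$ of $Ad=b$ by elimination. If there is none, (P) is infeasible. If there are only $n'<n$ distinct nodes, keep the first $n'$ rows, which have the same kernel. We may thus assume that $A$ has rank $n$.

Let $\Delta$ be the ratio of the largest to the smallest distance between distinct nodes, with $\Delta=1$ if there is only one node. On a circuit with distinct nodes, $\gamma_jh_j$ is proportional to $1/\prod_{l\ne j}(\alpha_j-\alpha_l)$, the product being over the support. So the ratio of two nonzero entries of any circuit is, in absolute value, at most
$$\kappa=\Delta^n\max_j|\gamma_j|\big/\min_j|\gamma_j|.$$
Let $D$ be $\|d\|_\infty$ plus the largest finite $u_j$, if there is one. Put
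$$R=1+m\kappa D,\qquad K=1+\kappa\|c\|_1.$$
These numbers may be huge, but they take only polynomially many operations to compute.

Every vertex $x$ of (P) satisfies $\|x-d\|_\infty<R$. Indeed, the columns with $0<x_j<u_j$ are independent. Each circuit in a conformal decomposition of $x-d$ therefore contains an index at which $x_j$ equals a bound. Its entry there is at most $D$ in absolute value, so all its entries are at most $\kappa D$.

Now consider
$$\min_x\ \sum_j\Big(c_jx_j+K\operatorname{dist}(x_j,[0,u_j])\Big)\quad\text{subject to}\quad Ax=b,\ \ \|x-d\|_\infty\le R. \tag{13}$$
The $j$-th term is convex, with at most three linear pieces on $[d_j-R,d_j+R]$. Write $x_j$ as $d_j-R$ plus one variable for each piece. That variable ranges from zero to the length of its piece, and its cost is the slope of the piece.

This turns (13) into an instance of (P) with at most $3m$ columns, all copies of columns of $A$. The center of its box corresponds to $x=d$ and is feasible. Lemma 4 therefore yields an optimum $\hat x$ of (13) and multipliers $y$.

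We claim that $\hat x$ is feasible for (P) whenever (P) is feasible. Let $x$ be a vertex of (P), and suppose that $\hat x_j\notin[0,u_j]$. In a conformal decomposition of $x-\hat x$ choose a circuit $h$ containing $j$, and scale it so that $|h_j|=1$.

For small $\varepsilon>0$, every coordinate of $\hat x+\varepsilon h$ lies between the corresponding coordinates of $\hat x$ and $x$. This point is feasible for (13) and no penalty increases. The $j$-th penalty decreases by $K\varepsilon$, while the linear cost increases by at most $\varepsilon\kappa\|c\|_1<K\varepsilon$. This contradicts optimality and proves the claim.

So $\hat x$ decides feasibility. If (P) has a finite optimum, it has an optimal vertex $x^*$, which lies strictly inside the box of (13). Then $\hat x$ is optimal for (P) and $x^*$ is optimal for (13).

The optimality conditions of (13) at $x^*$ imply that $c_j-a_j^Ty$ is non-negative if $x_j^*=0$, non-positive if $x_j^*=u_j$, and zero otherwise. Hence $y$ is dual optimal for (P).

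Finally, a feasible (P) is unbounded exactly when the minimum of $c^Th$ subject to $Ah=0$ and $0\le h_j\le1$, using only the columns with $u_j=\infty$, is negative. This auxiliary program has a finite optimum and is solved in the same way. $\square$

*Proof of Theorem 2:* Let $A$ have the columns $v(\alpha_j)$. Problem (3) minimizes $t$ subject to $tw_j\pm(p(\alpha_j)-f_j)\ge0$. It is the dual of
$$\max\ f^T(h^+-h^-)\quad\text{subject to}\quad A(h^+-h^-)=0,\ \ w^T(h^++h^-)=1,\ \ h^\pm\ge0,$$
whose matrix has full row rank. Start from
$$h_j^\pm=\frac1{2mw_j},\qquad p=0,\qquad t=1+100\sum_j|f_j|/w_j.$$
The complementary products are $(t\mp f_j/w_j)/(2m)$, so (5) holds.

In the definition (4) of $X_i$, the normalization can be relaxed to $w^T(h^++h^-)\le1$. Indeed, adding a multiple of an optimal solution restores equality, does not change $s^{*T}h$ and decreases no coordinate.

Let $F$ be the function of Lemma 3 for $[A,-A]$, with bounds $1/w_j$ and $q=s^*$. Then $X_i\le F\le2mX_i$. Lemmas 3 and 1 again give $O(nm^{9.5})$ iterations. $\square$

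### 3.4. Comments

• The tree and the logarithms occur only in the analysis. The algorithm does not compute them. We have not tried to optimize the exponents, and we make no claim about practical speed.

• Scaling the columns cannot remove the ill-conditioning. Take $n=2$ and the nodes $0,\varepsilon,1,1+\varepsilon$. Two circuits contain both $0$ and $1$. Their ratios of entries at these two nodes differ by the factor $(1-\varepsilon^2)/\varepsilon^2$ in absolute value, whatever the scaling. This is why Theorem 1 does not follow from the bound of [6].

• When $b$ has an exact and sufficiently sparse representation, the Hankel method recalled in [1] already finds it at a cost independent of the nodes. One evaluates the annihilating polynomial at the $m$ given nodes. Theorem 1 needs no such assumption, so it also applies after a perturbation has destroyed the sparsity.

• The multipliers in Theorem 1 solve further fitting problems. The least absolute deviation problem $\min_p\sum_jw_j|f_j-p(\alpha_j)|$ is the dual of maximizing $f^Tx$ subject to $Ax=0$ and $|x_j|\le w_j$. Likewise one can optimize any linear functional over the polynomials of degree less than $n$ that obey given upper and lower bounds at the nodes.

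• Cauchy matrices are covered too. Let $\xi_1,\dots,\xi_n$ be distinct, let $\zeta_j$ be different from all of them, and put $\Omega(t)=\prod_i(t-\xi_i)$. Then
$$\frac{v(\zeta_j)}{\Omega(\zeta_j)}=\sum_i\frac1{\zeta_j-\xi_i}\,\frac{v(\xi_i)}{\Omega'(\xi_i)}.$$
So for $H_{ij}=1/(\zeta_j-\xi_i)$, the matrix $[I,H]$ is row-equivalent to a weighted Vandermonde matrix. Given $\xi$ and $\zeta$, Theorem 1 solves $\min\{c^Tx:\ Hx\le b,\ x\ge0\}$.

## 4. THE REAL FOURIER MATRIX CASE

### 4.1. Solving the programs

**Theorem 3:** *Theorem 1 holds for the columns $\gamma_js(\omega_j)$, when the numbers $\cos\omega_j$ are given. If these numbers are distinct, Theorem 2 holds for approximation at the points $\omega_j$ by cosine polynomials of degree less than $n$.*

*Proof:* As observed in [1], $s(\omega)=\mathcal T\,v(\cos\omega)$, where the rows of the invertible triangular matrix $\mathcal T$ hold the coefficients of the Chebyshev polynomials. The three-term recurrence gives $\mathcal T$ in $O(n^2)$ operations.

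Apply Theorem 1 with $\alpha_j=\cos\omega_j$ and right-hand side $\mathcal T^{-1}b$, or apply Theorem 2 with the same nodes. The multipliers or polynomial coefficients are converted back by $\mathcal T^{-T}$. $\square$

### 4.2. Comments

• For $n\ge2$ the number $\cos\omega_j$ is the ratio of the first two entries of the $j$-th column. Given the matrix, no trigonometric function has to be evaluated.

• The approximation problem in Theorem 3 is the weighted minimax design of a symmetric filter of length $2n-1$ on a finite set of frequencies [15]. The bound is uniform in the frequencies, the desired response and the weights.

## 5. REMARKS ON THE LENGTH OF SIMPLEX PATHS

One might expect the alternation of signs to make the exact dependence of the optimum on $b$ simple, so that a parametric simplex method would prove Theorem 1. However, the exponential behavior that Murty [16] found in general parametric programs occurs here too.

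**Proposition:** *For every $k\ge1$ there is a program $\min\{c^Tx:\ Ax=b,\ x\ge0\}$, with $c>0$ and with $A$ a $2k\times3k$ matrix of distinct columns (1), whose optimal value has at least $2^k$ linear pieces as a function of the last entry of $b$.*

*Proof:* Denote this function by $\varphi(t)$. Call a program *$N$-rich* if $c>0$, $A$ has full row rank, and there are $t_1<\dots<t_N$ such that

- each $t_i$ admits a strictly positive feasible point;
- no three of the points $(t_i,\varphi(t_i))$ are collinear.

The primal and dual are then strictly feasible at each $t_i$, so the values $\varphi(t_i)$ depend continuously on $A$. Richness is thus preserved by small perturbations of $A$. It is also preserved by positive scalings of rows and columns, with $b$ and $c$ scaled accordingly. For $n=m=1$ there is a 2-rich program.

Take an $N$-rich Vandermonde program with $n$ rows. Append the row of $n$-th powers and a node $\tau$. If $n$ is odd, append the node $-\tau$ as well. Divide the new row by $\tau$ and the new columns by $\tau^{n-1}$. As $\tau\to\infty$, the old columns tend to $[v(\alpha_j)^T\ 0]^T$ and the new ones tend to $[0\ \dots\ 0\ \ 1\ \ {\pm1}]^T$.

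In this limit program fix the $n$-th entry of $b$ at some $t_0>t_N$. Give the new columns a cost $K$ greater than the absolute values of all slopes of $\varphi$.

For odd $n$, the new value at $t=\pm(t_0-t_i)$ is
$$\min_{y\ge|t|}\big(\varphi(t_0-y)+Ky\big)=\varphi(t_0-|t|)+K|t|.$$
These $2N$ points lie on the graph of an even convex function, and their values strictly increase with $|t|$. No three on the same side are collinear. If three on both sides were collinear, convexity and evenness would force their line to be horizontal, which the strict increase excludes. Taking $y$ slightly greater than $|t|$ gives strictly positive feasible points. The limit program is therefore $2N$-rich.

For even $n$, the new value at $t=t_0-t_i$ is $\varphi(t_0-t)+Kt$, and the limit program is $N$-rich.

In both cases the same is true for large finite $\tau$. When $n=2k$ is reached, there are $3k$ nodes and $N=2^{k+1}$. A linear piece contains at most two of the $N$ points. $\square$

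Following the optimum along this line of right-hand sides requires at least $2^k$ bases. Lemma 3 avoids such counts because it describes its functions only up to a multiplicative factor.

## 6. CONCLUSIONS

The recovery condition of [1] does not involve the spacing of the nodes. We have shown that the number of arithmetic operations needed to solve the associated programs does not involve it either. This holds for every right-hand side, cost and system of bounds, and it extends to discrete minimax and least absolute deviation fitting. It answers Smale's question for a classical family of dense matrices with unbounded condition numbers.

Our statements are in the real number model. We have not bounded the bit lengths of the iterates, and the sensitivity of the solution to noise is of course unchanged.

The proof uses the product formula (10) as well as the alternation of signs. We do not know whether alternation alone suffices, that is, whether Theorems 1 and 2 hold for all Chebyshev systems.
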